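# The tails of the self-normalized limit under heavy tails and long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalized block sampling estimates the distribution of a ratio $T$, the endpoint of a self-similar process divided by the $L^2$ norm of its bridge. We determine the tails of $T$ for the three standard families of limit processes. For a Hermite process of any order, the right tail is stretched exponential with an explicit constant, and its exponent is set by the memory of the underlying Gaussian noise. For a stable Lévy process the tail is exponential, and in the symmetric case it is strictly lighter than for Brownian motion. For linear fractional stable motion, where heavy tails and long memory act together, it is a power law of index $\alpha(2-H)$, so that $T$ can have infinite variance.

*AMS subject classifications:* 60F10, 60G18, 62M10.
*Key words:* self-normalization; Hermite process; stable process; large deviations; small ball probability.

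## 1 Introduction

Let $X_1,\dots,X_n$ come from a stationary sequence with mean $\mu$, and put $S_k=X_1+\dots+X_k$. Kiefer, Vogelsang and Bunzel (2000), Lobato (2001) and X. Shao (2010) base inference about $\mu$ on

$$T_n^*=\frac{S_n-n\mu}{D_n},\qquad D_n^2=\frac1n\sum_{k=1}^n\Big(S_k-\frac knS_n\Big)^2 .$$

If the centered and rescaled partial sums converge weakly to an $H$-self-similar process $Y$ with stationary increments, then $T_n^*$ converges in distribution to

$$T=\frac{Y(1)}{\big[\int_0^1\{Y(t)-tY(1)\}^2dt\big]^{1/2}}. \tag{1}$$

The resulting confidence interval is $\bar X_n\pm xD_n/n$, where $x$ is a quantile of $|T|$.

In the classical case $Y$ is a Brownian motion. The numerator and denominator in (1) are then independent, and the law of $T$ is explicit (Abadir and Paruolo, 1997). One has

$$P(|T|>x)=\frac2\pi\int_0^{\pi/2}\Big\{\frac{x\sec s}{\sinh(x\sec s)}\Big\}^{1/2}ds=e^{-x/2+o(x)}. \tag{2}$$

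With heavy tails or long memory, the law of $T$ involves unknown parameters. Bai, Taqqu and Zhang (2016) showed that block sampling estimates it consistently in both situations. Bai and Taqqu (2017) and Betken and Wendler (2018) studied the admissible block sizes for general statistics. These results do not describe the law being estimated. For fractional Brownian motion, quantiles of such ratios have been obtained by simulation (McElroy and Politis, 2013).

For Student's statistic the tail of the limit is a classical subject. Logan, Mallows, Rice and Shepp (1973) conjectured a Gaussian-type tail for data attracted to a stable law, and Q.-M. Shao (1997) established its logarithmic asymptotics. Matsui, Mikosch and Wintenberger (2023, 2026) study related ratios, and their moments, for weakly dependent heavy-tailed series. The normalizers in these works ignore the order of the observations, whereas $D_n$ depends on the whole path. We know of no published determination of the tail of (1) for a non-Brownian limit.

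We ask how much of the heavy tails and of the memory survives in the tail of $T$. The answer is as follows.

| Limit $Y$ | Tail as $x\to\infty$ |
|---|---|
| Hermite process of order $m$, with $d=\frac12-\frac{1-H}{m}$ | $\log P(T>x)\sim-\gamma_d\,(mx)^{1/(1+d)}$, with $\gamma_d$ explicit |
| $\alpha$-stable Lévy process with skewness $\beta$ | $\log P(T>x)\sim-\kappa(\alpha,\beta)\,x$, with $\kappa(\alpha,0)>\frac12$ |
| Linear fractional $\alpha$-stable motion, $H>1/\alpha$ | $P(\lvert T\rvert>x)\sim C_*\,x^{-\alpha(2-H)}$ |

Thus $T$ has all moments under either feature alone, but not under both. The Hurst index, which fixes the rate of convergence of $\bar X_n$, does not even determine the type of the tail.

The ratio $T$ is large when $Y$ stays close to a sloped line, and each family achieves this differently. For a Hermite process the underlying noise acquires a large constant drift, around which the nonlinearity becomes almost linear. A Lévy process has to be steered along the line step by step. A fractional stable motion needs only one large jump in the remote past.

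Section 2 defines the processes and gives a discretization lemma. Section 3 contains the three theorems and their proofs. Section 4 applies them to time series models.

## 2 The Self-Normalized Limit

We write $\|\cdot\|_n$ for the norm of $L^2[0,n]$, and $\|\cdot\|$ when $n=1$. The letters $c,C$ denote positive constants that may change from line to line. The scale of $Y$ does not affect $T$.

**Hermite processes.** Let $m\ge1$, $1/2<H<1$ and $d=1/2-(1-H)/m$. Let $B$ be a standard two-sided fractional Brownian motion of index $d+1/2$, and let $\xi=B'$ be its generalized derivative. Let $\xi_n$ be the step function obtained by averaging $\xi$ over the dyadic intervals of length $2^{-n}$, and let $\sigma_n^2$ be its variance. Write $H_k(\cdot;\sigma^2)$ for the monic Hermite polynomial associated with $N(0,\sigma^2)$. The limits

$$Y_k(t)=\lim_{n\to\infty}\int_0^tH_k(\xi_n(s);\sigma_n^2)\,ds,\qquad 0\le k\le m, \tag{3}$$

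exist in $L^2$ (Nourdin, Nualart and Tudor, 2010). We have $Y_0(t)=t$ and $Y_1=B$, and $Y_m$ is the Hermite process of order $m$ and index $H$ of Dobrushin and Major (1979) and Taqqu (1979). We regard $Y_k$ as a function of the path of $B$, by taking an almost surely convergent subsequence in (3) for dyadic $t$ and extending by continuity. We write $Y_k(J)$ for the increment over an interval $J$.

**Stable Lévy processes.** For $1<\alpha<2$, let $L$ be the Lévy process with $L(1)\sim S_\alpha(1,\beta,0)$, in the notation of Samorodnitsky and Taqqu (1994). Its Lévy measure $\Pi$ satisfies $\Pi(cA)=c^{-\alpha}\Pi(A)$.

**Linear fractional stable motions.** For $0<d<1-1/\alpha$ and $H=d+1/\alpha$, these are the continuous processes

$$Y(t)=\int_{\mathbb R}\{(t-s)_+^d-(-s)_+^d\}\,dL(s). \tag{4}$$

By self-similarity, $T$ has the same law as the ratio $T_{[n]}$ computed from the path on $[0,n]$, for any real $n>0$. With $y=Y(n)/n$,

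$$T_{[n]}>x\iff y>0\ \text{ and }\ \|Y(t)-yt\|_n^2<y^2n^3/x^2. \tag{5}$$

The next lemma passes to the integer grid. Put $\Delta_j=Y(j)-Y(j-1)$.

**Lemma 2.1.** *Let $0<\eta\le1$, $x>0$ and let $N\ge1$ be an integer. Let $\mathcal E^+$ (respectively $\mathcal E^-$) be the event that*

$$\sum_{j=0}^N\{Y(j)-yj-b\}^2\le(1+\eta)\,y^2(N+1)^3/x^2 \tag{6}$$

*for some real $b$ and some $y>0$ (respectively $y<0$). Then $P(\pm T>x)\le(2/\eta)P(\mathcal E^\pm)$. Moreover, (6) implies*

$$|\Delta_j/y-1|\le16N/x\quad\text{for at least }3N/4\text{ indices }j\in\{1,\dots,N\}. \tag{7}$$

*Proof.* Use (5) with $n=N+1$. The squared norm in (5) is the integral over $s\in[0,1]$ of $\sum_{j=0}^N\{Y(j+s)-y(j+s)\}^2$. By Markov's inequality, this sum is at most the right side of (6) for a set of $s$ of measure at least $\eta/2$. Fubini's theorem and stationarity of the increments give the first claim. The second follows from $\sum_j(\Delta_j/y-1)^2\le64N^3/x^2$. ∎

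## 3 Asymptotic Theory

### 3.1 Results in the Hermite case

In this subsection $Y=Y_m$. Put

$$q=2+2d,\qquad a=\cos(\pi d)\,\Gamma(2+2d),\qquad v=\frac{(1+2d)\Gamma(1+d)\Gamma(2-2d)}{\Gamma(1-d)},$$

$$\psi(\lambda)=\frac12\int_0^\infty\log\{1+\lambda a(\pi s)^{-q}\}\,ds=\frac{(\lambda a)^{1/q}}{2\sin(\pi/q)},\qquad \gamma_d=\psi(1/v). \tag{8}$$

The noise $\xi$ has covariance kernel $\mathsf k(t)=d(1+2d)|t|^{2d-1}$. Write $\xi(f)=\int f\,dB$. The Cameron–Martin space $\mathcal C$ of $\xi$ is the homogeneous Sobolev space of order $d$. Its norm is dual to $f\mapsto\{\operatorname{Var}\xi(f)\}^{1/2}$, and $\|u\|_{\mathcal C}$ is a constant multiple of $[u]_{\mathbb R}$, where

$$[u]_J^2=\iint_{J\times J}\frac{|u(s)-u(t)|^2}{|s-t|^{1+2d}}\,ds\,dt.$$

The law of $\xi+u$ has density $\exp\{W(u)-\|u\|_{\mathcal C}^2/2\}$ with respect to that of $\xi$. Here $W(u)$ is linear in $\xi$ and has law $N(0,\|u\|_{\mathcal C}^2)$. Call $I_j=[j-1,j]$ the $j$th *block*. Since $0<d<1/2$,

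$$\Big\|\sum_ju_j1_{I_j}\Big\|_{\mathcal C}^2\le C\sum_ju_j^2. \tag{9}$$

We use four published results.

**G1** (Bronski, 2003). The covariance eigenvalues of $B$ on $[0,1]$ satisfy $\lambda_j\sim a(\pi j)^{-q}$. The corresponding small ball estimate, after rescaling, reads

$$\lim_{N\to\infty}\frac1N\log P(\|B\|_N\le r\sqrt N)=-\mathcal S(r),\qquad \mathcal S(r)=\sup_{\lambda>0}\{\psi(\lambda)-\lambda r^2/2\}.$$

**G2** (Norros, Valkeila and Virtamo, 1999). The minimum of $\operatorname{Var}\int_0^1w\,dB$ subject to $\int_0^1w=1$ is $v$. It is attained at $w\propto\{t(1-t)\}^{-d}$, for which $\mathsf k*w=v$ on $(0,1)$. By scaling, there is $\theta_N\in\mathcal C$ with $\theta_N=1$ on $(0,N)$ and $\|\theta_N\|_{\mathcal C}^2=N^{1-2d}/v$.

**G3** (Royen, 2014). Closed symmetric convex sets are positively correlated under a centered Gaussian measure.

**G4** (Chen, Dafnis and Paouris, 2015). Suppose the covariance matrix of centered jointly Gaussian vectors $V_1,\dots,V_N$ is at most $p$ times its block diagonal part. Then $E\prod_jF_j(V_j)\le\prod_j\{EF_j(V_j)^p\}^{1/p}$ for measurable $F_j\ge0$. For bounded $F_j$ this extends, by martingale convergence, to countable Gaussian families $V_j$.

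The nonlinearity enters through one identity. If $u$ equals a constant $z$ on a block and $J$ is a subinterval of that block, then (3) gives

$$Y_m(J)\big|_{\xi+u}=\sum_{k=0}^m\binom mk z^{m-k}\,Y_k(J)\big|_{\xi}. \tag{10}$$

Let $g_j=B(j)-B(j-1)$ and $A_{j,k}=\lim_n\int_{I_j}H_k(\xi_n-g_j;\sigma_n^2)$. Then $A_{j,0}=1$ and $A_{j,1}=0$, so that

$$\Delta_j=g_j^m+\sum_{k=2}^m\binom mkA_{j,k}\,g_j^{m-k}. \tag{11}$$

The coefficients $A_{j,k}$ do not change when a function constant on $I_j$ is added to $\xi$. Call an index $j$ *$K$-regular* if $|g_j-g_{j-1}|\le K$ and $|A_{j,k}|\le K$ for $2\le k\le m$. Let $\bar B$ be the linear interpolation of $B$ between the integers.

**Lemma 3.1.** *(a) For each $\varepsilon>0$ there is $K$ such that, with probability at least $1-e^{-N}$, all but at most $\varepsilon N$ of the indices $1,\dots,N$ are $K$-regular.*

*(b) There is $C_1$, depending only on $d$, such that with probability at least $1-2e^{-N}$,*

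$$\sum_{j=1}^Ng_j^2\le C_1N^{1+2d},\qquad \|B-\bar B\|_N\le C_1\sqrt N.$$

*Proof.* Let $f_j$ be bounded functions supported in $J_j=[j-2,j]$ with $\int f_j=0$. We claim that, for some $p$ depending only on $d$,

$$\operatorname{Var}\sum_j\xi(f_j)\le p\sum_j\operatorname{Var}\xi(f_j). \tag{12}$$

Take $u\in\mathcal C$ and let $\bar u_j$ be its mean on $J_j$. By Jensen's inequality, the $L^2(J_j)$ norm of $u-\bar u_j$ is at most $C[u]_{J_j}$. Reflection and a smooth cutoff therefore extend $u-\bar u_j$ from $J_j$ to a function $u^{(j)}$ with $\|u^{(j)}\|_{\mathcal C}\le C[u]_{J_j}$. Now $\int uf_j=\int u^{(j)}f_j$ and $\sum_j[u]_{J_j}^2\le2[u]_{\mathbb R}^2$. The Cauchy–Schwarz inequality and duality give (12).

Regularity of $j$ is determined by countably many variables $\xi(f_j)$ of this kind. The probability $\pi_K$ that $j$ is not regular does not depend on $j$, and tends to zero as $K\to\infty$. By G4, the event in (a) fails with probability at most $2^N\pi_K^{\varepsilon N/p}$. This proves (a).

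For (b), both Gaussian vectors $(g_j)_{j\le N}$ and $B-\bar B$ have expected squared norm at most $N$. The covariance operator of the first has norm at most $CN^{2d}$, by summing its rows. That of the second has norm at most $C$, by (12). Gaussian concentration gives the result. ∎

**Lemma 3.2.** *For each $y_0>0$ there are $\delta>0$ and $C$ such that, if $N/x\le\delta$, the probability that (7) holds for some $0<|y|\le y_0$ is at most $Ce^{-N}$.*

*Proof.* On this event, at least $3N/4$ of the $\Delta_j$ lie within $\rho=17\delta y_0$ of one point of a fixed grid with at most $3/\delta$ points. Fix the point and the set $\mathcal J$ of these indices.

Projection onto the span of $\{1_{I_j}:j\in\mathcal J\}$ in $\mathcal C$ gives $\xi=\xi^\circ+\sum_{j\in\mathcal J}z_j1_{I_j}$. The Gaussian vector $(z_j)$ is independent of $\xi^\circ$, and its inverse covariance is the Gram matrix of the indicators. By (9), its density is at most $C^{|\mathcal J|}$.

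Given $\xi^\circ$, formula (11) shows that $\Delta_j$ is a monic polynomial of degree $m$ in $z_j$ alone. Such a polynomial is within $\rho$ of a given value on a set of measure at most $2m\rho^{1/m}$. For small $\delta$, the total probability is therefore at most $(3/\delta)2^N(C\rho^{1/m})^{3N/4}\le(3/\delta)e^{-N}$. ∎

For the lower bound, we need to control $Y_2,\dots,Y_m$ on the rare event that $B$ is small. Put

$$U_j=\sum_{k=1}^m\Big\{|Y_k(I_j)|+\|Y_k(\cdot)-Y_k(j-1)\|_{L^2(I_j)}\Big\}.$$

**Lemma 3.3.** *For fixed $r>0$, the event*

$$\mathcal B_N=\Big\{\|B\|_N\le(r+4)\sqrt N,\quad |B(N)|\le1,\quad \max_{j\le N}U_j\le N^{d/4}\Big\}$$

*has probability at least $\exp\{-N\mathcal S(r)-o(N)\}$.*

*Proof.* Let $g=(g_1,\dots,g_N)$ and $h(t)=\frac{d}{dt}E[B(t)\mid g]$. For $t\in I_j$,

$$\operatorname{Cov}(h(t)-g_j,g_i)=\int_{I_j}\!\int_{I_i}\{\mathsf k(t-s)-\mathsf k(t'-s)\}\,ds\,dt'=O\big((1+|i-j|)^{2d-2}\big).$$

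These covariances are square summable. The covariance matrix of $g$ is bounded below, because the spectral density of this fractional Gaussian noise is. Since $h(t)-g_j$ is linear in $g$, it follows that $\operatorname{Var}h(t)\le C$, uniformly in $t$ and $N$.

Let $h_n=E[\xi_n\mid g]$, which is the dyadic average of $h$, and let $s_n^2(t)=\operatorname{Var}h_n(t)\le C$. Then

$$H_k(\xi_n;\sigma_n^2)=\sum_{l=0}^k\binom klH_{k-l}(h_n;s_n^2)\,H_l(\xi_n-h_n;\sigma_n^2-s_n^2).$$

The process $\xi_n-h_n$ is independent of $g$. Its covariance is bounded in absolute value by $\mathsf k_n+C$, where $\mathsf k_n$ is the covariance of $\xi_n$. By Jensen's inequality and $m(1-2d)<1$, we have $\int_{I_j}\mathsf k_n(s,t)^l\,dt\le C$ for $l\le m$. Orthogonality of the Hermite polynomials and Schur's test give, for $J\subset I_j$,

$$E\Big[\Big(\int_JH_k(\xi_n;\sigma_n^2)\Big)^2\,\Big|\,g\Big]\le C\int_{I_j}(1+|h|)^{2m}.$$

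Fix an integer $p>2/d$. Conditional hypercontractivity, Fatou's lemma and Jensen's inequality yield

$$E\Big[\sum_{j\le N}U_j^{2p}\,\Big|\,g\Big]\le C\Psi(g),\qquad \Psi(g)=\int_0^N(1+|h|)^{2pm},\qquad E\Psi\le CN.$$

Consider the four events

$$\|\bar B\|_N\le(r+2)\sqrt N,\qquad |B(N)|\le1,\qquad \Psi\le2E\Psi,\qquad E[\|B-\bar B\|_N^2\mid g]\le2N.$$

Each is a symmetric convex condition on $g$. By G3, the first has probability at least $\frac12P(\|B\|_N\le r\sqrt N)$. The others have probabilities at least $c/N$, $1/2$ and $1/2$. By G3 and G1, their intersection has probability at least $\exp\{-N\mathcal S(r)-o(N)\}$.

Given $g$ in this intersection, $\|B-\bar B\|_N\le2\sqrt N$ with probability at least $1/2$, and $\max_jU_j>N^{d/4}$ with probability at most $CN^{1-pd/2}=o(1)$. The lemma follows. ∎

**Theorem 3.1.** *Let $Y$ be the Hermite process of order $m\ge1$ and index $H\in(1/2,1)$. With $d=1/2-(1-H)/m$ and $\gamma_d$ as in (8),*

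$$\lim_{x\to\infty}\frac{\log P(T>x)}{(mx)^{1/(1+d)}}=-\gamma_d. \tag{13}$$

*If $m$ is odd, $T$ is symmetric. If $m$ is even, then $P(T<-x)\le Ce^{-cx}$.*

*Proof.*

*Step 1: linearization.* Fix small $\eta>0$ and $\ell>0$, and let $N=\lfloor(mx/\ell)^{2/q}\rfloor$. Note that $2/q=1/(1+d)$, so $N/x\to0$. By truncating the weight in G2, choose a continuous probability density $w$ on $[0,1]$ with $\operatorname{Var}\int w\,dB\le(1+\eta)v$. Fix $\varepsilon\le1/4$ with $1/\varepsilon$ an integer and $2\varepsilon\max w\le\eta$. Take $K$ from Lemma 3.1.

On $\mathcal E^+$, write $y=\Theta^m$ with $\Theta>0$, and put

$$V_j=\frac{Y(j)-yj-b}{m\Theta^{m-1}},\qquad e_j=V_j-V_{j-1},\qquad r=\frac{\Theta}{\ell N^d}.$$

For large $N$, (6) gives

$$\sum_{j=0}^NV_j^2\le(1+\eta)^2r^2N. \tag{14}$$

Discard an event of probability $O(e^{-N})$, so that both conclusions of Lemma 3.1 hold and, by Lemma 3.2, $\Theta\ge\Theta_0$. Here $\Theta_0$ is a constant that we may take as large as we like.

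By (7), at least $N/2$ regular indices satisfy $\Delta_j\ge y/2$. For these, (11) gives $|g_j|\ge\Theta/4$. Hence $\Theta^2\le32C_1N^{2d}$. By (14), there is then $K'$, depending only on $d,\ell,\varepsilon$, such that $|e_j|\le K'$ for all but $\varepsilon N$ indices.

Call $j$ *good* if it is regular and $|e_j|\le K'$. At most $2\varepsilon N$ indices are not good. For good $j$, comparing (11) with $\Delta_j=\Theta^m+m\Theta^{m-1}e_j$ gives $|g_j|=\Theta+e_j+O(1/\Theta)$, with a constant depending only on $m,K,K'$. Choose $\Theta_0$ so large that, for good $j$,

$$\big||g_j|-\Theta-e_j\big|\le\varepsilon,\qquad |g_j|\ge(1-\eta)\Theta>K. \tag{15}$$

Let $\sigma_j$ be the sign of $g_j$ for good $j$, and $\sigma_j=0$ otherwise. By regularity and (15), consecutive good indices have the same sign. So the vector $\sigma$ takes at most $e^{\omega(\varepsilon)N}$ values for large $N$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

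*Step 2: two Gaussian constraints.* Cut $\{0,\dots,N\}$ between $j-1$ and $j$ whenever $j$ is not good or is a multiple of $1/\varepsilon$. This gives at most $3\varepsilon N+1$ runs. By (15), on each run $B(j)$ equals $\pm V_j$, plus an affine function of $j$, plus an error of at most $1$.

Let $\mathcal L_\sigma\subset L^2[0,N]$ consist of the linear interpolations of sequences that are affine on every run. It depends only on $\sigma$, and has dimension at most $7\varepsilon N$. Linear interpolation is a contraction from $\ell^2$ to $L^2$. So (14) and Lemma 3.1(b) give

$$\operatorname{dist}(B,\mathcal L_\sigma)\le\{(1+\eta)r+C_1+2\}\sqrt N. \tag{16}$$

Next, let $w_j=\int_{(j-1)/N}^{j/N}w$ and $\Lambda_\sigma=\sum_jw_j\sigma_jg_j$. By (15),

$$\Lambda_\sigma\ge(1-2\eta)\Theta. \tag{17}$$

The $g_j$ are positively correlated. Hence, for every deterministic $\sigma$ and large $N$,

$$\operatorname{Var}\Lambda_\sigma\le\operatorname{Var}\sum_jw_jg_j\le(1+2\eta)\,vN^{2d-1}.$$

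*Step 3: the upper bound.* Replace $\Theta$ by its integer part, at the cost of increasing $C_1+2$ to $C_1+3$ in (16). This leaves $O(N^d)$ values of $\Theta$. Fix one of them, and fix $\sigma$.

The event (16) is symmetric and convex, and (17) lies outside a symmetric slab. By G3, their joint probability is at most

$$2\exp\Big\{-\frac{(1-2\eta)^2}{1+2\eta}\,\frac{\ell^2r^2N}{2v}\Big\}\;P\{\text{(16) holds}\}.$$

The covariance eigenvalues of $B$ on $[0,N]$ are $N^q\lambda_j$. By Chernoff's bound and eigenvalue interlacing, for every $\lambda>0$,

$$P\{\text{(16) holds}\}\le\exp\Big[\frac{\lambda N}{2}\Big\{(1+\eta)^3r^2+\frac{C_2}{\eta}\Big\}\Big]\prod_{j>7\varepsilon N}(1+\lambda N^q\lambda_j)^{-1/2},$$

where $C_2$ depends only on $d$. The choice

$$\lambda=\frac{(1-2\eta)^2}{(1+2\eta)(1+\eta)^3}\,\frac{\ell^2}{v}$$

makes the terms in $r^2$ cancel. Sum over $\Theta$ and $\sigma$, use G1 and Lemma 2.1, let $x\to\infty$, and then let $\varepsilon\to0$. This gives

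$$\limsup_{x\to\infty}\frac1N\log P(T>x)\le\max\Big\{-1,\ \frac{C_2\lambda}{2\eta}-\psi(\lambda)\Big\}.$$

Now $N\sim\ell^{-2/q}(mx)^{2/q}$ and $\lambda\ell^{-2/q}\to0$ as $\ell\to0$. Letting $\ell\to0$ and then $\eta\to0$ proves the upper bound in (13).

*Step 4: construction of nearly linear paths.* Fix $\ell>0$ again. This time put $\lambda=\ell^2/v$ and define $r$ by $r^2=2\psi'(\lambda)$. Then

$$\mathcal S(r)+\lambda r^2/2=\psi(\lambda)=\gamma_d\,\ell^{2/q}, \tag{18}$$

and $r\to\infty$ as $\ell\to0$. Let $N=\lceil(mx/\ell)^{2/q}\rceil$ and $\Theta=\ell(r+8)N^d$.

Divide the $N$ blocks into $O(N^{1-d/4})$ groups, each consisting of at most $N^{d/4}$ consecutive blocks. Let $u$ be constant on each group, zero outside $[0,N]$, and bounded by $1$. Let $\widetilde Y$ be $Y_m$ evaluated at $\xi+\Theta\theta_N+u$, and put

$$E_u(t)=\frac{\widetilde Y(t)-\Theta^mt}{m\Theta^{m-1}}-B(t).$$

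For $J=[j-1,t]\subset I_j$, with $u_j$ the value of $u$ on $I_j$, identity (10) gives

$$E_u(t)-E_u(j-1)=u_j|J|+O\Big(\Theta^{-1}\Big\{1+\sum_{k=1}^m|Y_k(J)|\Big\}\Big).$$

The remainder is a polynomial in $u_j$, and its derivative obeys the same bound. On $\mathcal B_N$ this bound is $O(N^{-3d/4})$, both at $t=j$ and in $L^2(I_j)$.

The increment of $E_u$ over a group depends only on the value of $u$ on that group. By the intermediate value theorem, on $\mathcal B_N$ some value of size $O(N^{-3d/4})$ makes this increment vanish. Round each such value to a multiple of $N^{-2}$. Then $E_u=O(N^{-1})$ at the ends of all groups, and $\|E_u\|_{L^2(I_j)}=O(N^{-d/2})$ for every $j$.

For large $x$, it follows that $\|B+E_u\|_N\le(r+5)\sqrt N$ and $|B(N)+E_u(N)|\le2$. The ratio computed from $\widetilde Y$ therefore satisfies

$$T_{[N]}\ge\frac{\Theta N/m-2}{r+7}>x. \tag{19}$$

*Step 5: the lower bound.* The correction $u$ is random, but it takes at most $\exp\{O(N^{1-d/4}\log N)\}=e^{o(N)}$ values. Also, $\mathcal B_N$ is invariant under $\xi\mapsto-\xi$. Hence there are a deterministic $u$ and an event

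$$\mathcal B'\subset\mathcal B_N\cap\{W(\theta_N)\le0\},\qquad P(\mathcal B')\ge e^{-o(N)}P(\mathcal B_N),$$

on which (19) holds. By (9), $\|u\|_{\mathcal C}^2=O(N^{1-3d/2})=o(N)$.

Let $A$ be the set of noises for which $T_{[N]}>x$. The Cameron–Martin formula for the shift $\Theta\theta_N$ gives

$$P(\xi+u\in A)\ge P(\mathcal B')\exp\{-\lambda(r+8)^2N/2\}.$$

The same formula for the shift $u$, with Hölder's inequality, gives for every $p>1$

$$P(\xi+u\in A)\le P(T>x)^{1/p}\exp\Big\{\frac{\|u\|_{\mathcal C}^2}{2(p-1)}\Big\}.$$

Combine these with Lemma 3.3 and (18), and let $p\downarrow1$. We obtain

$$\liminf_{x\to\infty}\frac1N\log P(T>x)\ge-(1+8/r)^2\,\gamma_d\,\ell^{2/q}.$$

Letting $\ell\to0$ completes the proof of (13).

*Step 6: the left tail.* For odd $m$, replacing $\xi$ by $-\xi$ changes the sign of $Y$. For even $m$, take $K$ from Lemma 3.1(a) with $\varepsilon=1/4$. By (11), $\Delta_j\ge-C_K$ for every regular $j$.

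Suppose $N/x\le1/32$. On $\mathcal E^-$, outside an event of probability $e^{-N}$, (7) gives a regular index with $\Delta_j\le y/2$. Thus $|y|\le2C_K$. Apply Lemmas 2.1 and 3.2 with $N=\lfloor\delta x\rfloor$ and $\delta$ small. ∎

**Remark 3.1.** In the logarithmic sense, the right tail of $T$ is that of the ratio for the underlying fractional Brownian motion, divided by $m$. The splitting of the cost into a shift and a small ball is familiar for Gaussian measures; see Kuelbs, Li and Linde (1994). Here the nonlinear terms are small on each block but can accumulate over the $N$ blocks. The cuts in Step 2 and the correction in Step 4 remove this accumulation at negligible cost.

### 3.2 Stable Lévy case

**Theorem 3.2.** *Let $Y=L$, with $1<\alpha<2$ and $\beta\in[-1,1]$. The limit*

$$\kappa(\alpha,\beta)=-\lim_{x\to\infty}x^{-1}\log P(T>x)$$

*exists and lies in $(0,\infty)$. Moreover:*

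*(a) $\kappa(\alpha,0)>1/2$ for every $\alpha\in(1,2)$;*

*(b) for fixed $\beta<0$, $\kappa(\alpha,\beta)\to0$ as $\alpha\downarrow1$.*

The left tail has rate $\kappa(\alpha,-\beta)$. The proof of (a) uses the variational method of Donsker and Varadhan (1975). Its test function is handled with the midpoint change of variables from the transport proof of the Prékopa–Leindler inequality.

*Proof.* Write $p(x)=P(T>x)$.

*Step 1: an exponential upper bound.* Apply Lemma 2.1 with $\eta=1$ and $N=\lfloor\ell x\rfloor$, where $\ell\le1/32$. Any two indices in (7) satisfy $|\Delta_j/\Delta_i-1|\le64\ell$. Sum over the possible sets of indices, and condition on the first increment in each set. This gives

$$p(x)\le2^{N+1}\omega_\ell^{\,3N/4-1},\qquad \omega_\ell=\sup_{z\ne0}P(|\Delta_1/z-1|\le64\ell).$$

Since $\log|\Delta_1|$ has a continuous distribution, $\omega_\ell\to0$ as $\ell\to0$. Hence $p(x)\le Ce^{-cx}$.

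*Step 2: existence of the limit.* Work on $[0,x]$, with $y=Y(x)/x$. For $z>0$ let

$$A(x,z)=\{T_{[x]}>x,\ z\le y\le z(1+x^{-2})\},\qquad p_*(x)=\sup_zP(A(x,z)).$$

Put $\delta=x^{-1}+x^{-2}$. By (5), on $A(x,z)$ every $z'\in[z,z(1+x^{-2})]$ satisfies

$$\|Y(t)/z'-t\|_x\le(1+\delta)\sqrt x,\qquad |Y(x)/z'-x|\le\delta. \tag{20}$$

Take $z'$ to be a conditional median of $y$ given $A(x,z)$. On each of $n$ successive intervals of length $x$, require the increments of $Y$ to satisfy $A(x,z)$. Require also that their slope be at most $z'$ if $Y(t)/z'-t\ge0$ at the start of the interval, and at least $z'$ otherwise. All of this happens with probability at least $\{P(A(x,z))/2\}^n$.

On this event $|Y(t)/z'-t|\le\delta$ at all the multiples of $x$ up to $nx$. By (20), $T_{[nx]}\ge(nx-\delta)/(1+3\delta)$ for large $n$. Letting $n\to\infty$ gives

$$\limsup_{t\to\infty}\frac{-\log p(t)}{t}\le\frac{1+3\delta}{x}\log\frac{2}{p_*(x)}. \tag{21}$$

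Since $P(Y(1)>0)>0$, the right side is finite for some $x$. So $p(x)\ge e^{-C_0x}$ for some $C_0$ and all large $x$.

The variable $Y(1)$ has a bounded density and a finite mean. Hence the probability that $|y|\notin[e^{-2C_0x},e^{2C_0x}]$ is $o(p(x))$. This range is covered by $O(x^3)$ intervals $[z,z(1+x^{-2})]$, so $p_*(x)\ge cx^{-3}p(x)$. Inserting this in (21) shows that the limit $\kappa$ exists. It also shows that $-x^{-1}\log P(A(x,z_x))\to\kappa$ for suitable $z_x$.

*Step 3: a variational bound.* Let $\beta=0$. The generator of $Y$ is

$$\mathcal Au(r)=\int_0^\infty\{u(r+s)+u(r-s)-2u(r)\}\,\Pi(ds).$$

Put $R_t=Y(t)/z_x-t$. Let $\mu_x$ be the conditional expectation, given $A(x,z_x)$, of the normalized occupation measure of $R$ on $[0,x]$. By (20), along a subsequence $\mu_x$ converges weakly to a probability measure $\mu_\infty$ with $\int r^2d\mu_\infty\le1$.

For $u\in C_b^2$ with $\inf u>0$, the variable

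$$\frac{u(R_x)}{u(0)}\exp\int_0^x\frac{u'-z_x^{-\alpha}\mathcal Au}{u}(R_t)\,dt$$

has mean one. Conditioning on $A(x,z_x)$ and applying Jensen's inequality gives

$$-\frac1x\log P(A(x,z_x))\ge\int\frac{u'-z_x^{-\alpha}\mathcal Au}{u}\,d\mu_x-\frac1x\log\frac{\sup u}{\inf u}.$$

Averaging over translates of $u$ lets us replace $\mu_x$ by $\mu_x*\rho$, for any probability measure $\rho$. With $\nu=\mu_\infty*\rho$, we conclude that

$$\int\frac{\mathcal Au}{u}\,d\nu<0\quad\Longrightarrow\quad\kappa\ge\int\frac{u'}{u}\,d\nu. \tag{22}$$

By considering $u+\epsilon$ and using dominated convergence, (22) extends to all positive $u\in C_b^2$ for which $1/u$ and $u'/u$ are $\nu$-integrable.

*Step 4: proof of (a).* Take $\rho$ logistic with scale $b>0$. Let $f$ and $F$ be the density and distribution function of $\nu$. Let $\varphi$ and $\Phi$ be those of a standard normal variable $Z$. Put

$$\zeta=\Phi^{-1}\circ F,\qquad u=\sqrt f\,e^{\zeta/2},$$

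so that $f=\varphi(\zeta)\zeta'$.

We first check that $u$ is admissible. The logistic density passes on the bounds $|f'|\le f/b$, $|f''|\le f/b^2$ and $f\le\min(F,1-F)/b=\Phi(-|\zeta|)/b$. By Mills' inequality, $(1+|\zeta|)\zeta'$ is bounded, and hence so is $\zeta''=\zeta'(f'/f+\zeta\zeta')$. Thus $u\in C_b^2$ and $u'/u$ is bounded. Finally,

$$\Big(\int\frac fu\Big)^2\le C\int(1+|r|)^{3/2}e^{-\zeta(r)}f(r)\,dr<\infty$$

by Hölder's inequality, since $\nu$ has finite variance and $\zeta$ is standard normal under $\nu$.

For $s>0$, put $w(r)=\zeta(r+s)-\zeta(r)$ and $\bar\zeta(r)=\{\zeta(r+s)+\zeta(r)\}/2$. By Fubini's theorem,

$$\int\frac{\mathcal Au}{u}\,d\nu=2\int_0^\infty\{J(s)-1\}\,\Pi(ds),\qquad J(s)=\int\sqrt{f(r)f(r+s)}\,\cosh\frac{w(r)}2\,dr.$$

The arithmetic–geometric mean inequality gives

$$\sqrt{f(r)f(r+s)}=\varphi(\bar\zeta)\,e^{-w^2/8}\sqrt{\zeta'(r)\zeta'(r+s)}\le\varphi(\bar\zeta)\,\bar\zeta'\,e^{-w^2/8}.$$

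Since $\cosh(w/2)<e^{w^2/8}$ for $w\neq0$, we get $J(s)<\int\varphi(\bar\zeta)\bar\zeta'=1$. So (22) applies. With $Q_b=\zeta^{-1}$, Jensen's inequality and Gaussian integration by parts give

$$2\kappa\ge\int\zeta'f=E\frac1{Q_b'(Z)}\ge\frac1{EQ_b'(Z)}=\frac1{E[ZQ_b(Z)]}.$$

As $b\to0$, $Q_b(Z)\to Q(Z)$ in $L^2$, where $Q$ is the nondecreasing map for which $Q(Z)$ has law $\mu_\infty$. Therefore $2\kappa\,E[ZQ(Z)]\ge1$. By the Cauchy–Schwarz inequality, $E[ZQ(Z)]<1$ unless $\mu_\infty=N(0,1)$. This proves (a) except in that case.

If $\mu_\infty=N(0,1)$, use (22) with $\nu=\mu_\infty$ and $u(r)=\sqrt{\varphi(r)}\,e^{\theta r}$. Then $\int(u'/u)\,d\nu=\theta$, and

$$\int\frac{\mathcal Au}{u}\,d\nu=2\int_0^\infty\{e^{-s^2/8}\cosh(\theta s)-1\}\,\Pi(ds).$$

This is negative at $\theta=1/2$, and by continuity for some $\theta>1/2$. Again $\kappa>1/2$.

*Step 5: proof of (b).* As $\alpha\downarrow1$, $z_\alpha=\beta\tan(\pi\alpha/2)\to+\infty$. The characteristic function of $Y(1)-z_\alpha$ converges to that of a 1-stable law, so the Lévy processes $Y(t)-z_\alpha t$ converge weakly. Hence $Y(t)/z_\alpha\to t$ in probability, uniformly on compact sets. For fixed $x$ this gives $p_*(x)\to1$. By (21), $\limsup_{\alpha\downarrow1}\kappa\le(1+3\delta)x^{-1}\log2$, and $x$ is arbitrary. ∎

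### 3.3 Linear fractional stable case

Let $Y$ be given by (4), and put $R(t)=Y(t)-tY(1)$ for $0\le t\le1$.

**Lemma 3.4.** *For every $p>0$ there is $C_p$ such that*

$$P\{\operatorname{dist}(R,\mathbb Re)\le\epsilon\}\le C_p\,\epsilon^p\qquad\text{for all }e\in L^2[0,1]\text{ and }\epsilon>0.$$

*In particular, $\sup_eE\operatorname{dist}(R,\mathbb Re)^{-\alpha}<\infty$.*

*Proof.* Take orthonormal continuous functions $\chi_1,\dots,\chi_k$ on $[0,1]$ that are orthogonal to $t$. The vector $V=(\int R\chi_j)_{j\le k}$ is stable. For $s\in(0,1)$ its kernels are $\int_s^1(t-s)^d\chi_j(t)\,dt$, which are linearly independent because fractional integration is injective. So the characteristic function of $V$ is bounded in modulus by $e^{-c|\theta|^\alpha}$, and $V$ has a bounded density.

The event in the lemma puts $V$ within $\epsilon$ of a fixed line. For every $K\ge1$, its probability is therefore at most $CK\epsilon^{k-1}+C/K$. For $\epsilon\le1$, take $K=\epsilon^{-p}$ and $k\ge2p+1$. ∎

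**Theorem 3.3.** *Let $Y$ be the linear fractional stable motion (4), with $1<\alpha<2$, $\beta\in[-1,1]$ and $1/\alpha<H<1$. Then*

$$P(|T|>x)\sim C_*\,x^{-\alpha(2-H)}\qquad(x\to\infty),$$

*where, with $\rho(t)=(1-d)\,t(1-t)/2$,*

$$C_*=d^{\alpha}\int_0^\infty\ell^{-\alpha(1-d)}\int_{\mathbb R}P\big(\|R+w\rho/\ell\|<|w|\big)\,\Pi(dw)\,d\ell\ \in(0,\infty).$$

*Proof.*

*Step 1: the effect of one jump.* For $u>-1$ and $0\le t\le1$, put

$$k_u(t)=(t+u)_+^d-u_+^d,\qquad \rho_u(t)=k_u(t)/k_u(1)-t.$$

A jump of $L$ of size $s$ at time $-u$ adds $z=sk_u(1)$ to $Y(1)$ and adds $z\rho_u$ to $R$. The pairs $(u,z)$ form a Poisson process with intensity $k_u(1)^\alpha\,du\,\Pi(dz)$, and $\int k_u(1)^\alpha du<\infty$.

By Taylor's formula, $k_u(1)\sim d\,u^{d-1}$ and $u\rho_u\to\rho$ uniformly as $u\to\infty$. The function $u\mapsto\|\rho_u\|$ is continuous and positive, and it tends to $\|t\|$ as $u\downarrow-1$. Consequently

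$$\|\rho_u\|\ge c/(2+u). \tag{23}$$

*Step 2: reduction to one jump.* Fix $0<\varepsilon<H/5$ and put $\tau=x^{1-2\varepsilon}$. Let $\mathcal N$ be the number of pairs with $|z|>\tau$. It is Poisson with mean $O(\tau^{-\alpha})$.

On $\{\mathcal N=0\}$, $Y(1)$ equals the compensated sum $Y^\circ$ of the contributions with $|z|\le\tau$, plus a constant of order $\tau^{1-\alpha}$. The Lévy–Khintchine formula gives $E\exp(\pm Y^\circ/\tau)\le C$. Therefore

$$P(|T|>x,\ \mathcal N=0)\le P(\|R\|\le x^{-\varepsilon})+Ce^{-x^\varepsilon}.$$

By Lemma 3.4, this decays faster than every power of $x$. Also $E[\mathcal N;\mathcal N\ge2]=O(\tau^{-2\alpha})$. Hence

$$P(|T|>x)=E[\mathcal N;\,|T|>x]+O(\tau^{-2\alpha}).$$

By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), the expectation equals

$$\int_{-1}^\infty k_u(1)^\alpha\int_{|z|>\tau}P\big(|Y(1)+z|>x\|R+z\rho_u\|\big)\,\Pi(dz)\,du.$$

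Restricting the probability to $\{|Y(1)|\le x^{1-3\varepsilon}\}$ changes this by $O(x^{-\alpha(2-5\varepsilon)})$. Substituting $z=xw$, we obtain

$$P(|T|>x)=x^{-\alpha}\int_{-1}^\infty k_u(1)^\alpha\,G_x(u)\,du+o(x^{-\alpha(2-H)}), \tag{24}$$

where $G_x(u)=E[\Pi(\mathcal W);\,|Y(1)|\le x^{1-3\varepsilon}]$ and

$$\mathcal W=\big\{w:\ |w|>x^{-2\varepsilon},\ \|R+wx\rho_u\|<|w+Y(1)/x|\big\}.$$

*Step 3: domination.* Let $M=x\|\rho_u\|$ and $\Delta=\operatorname{dist}(R,\mathbb R\rho_u)$. On the event in the definition of $G_x$, every $w\in\mathcal W$ satisfies $\|R+wx\rho_u\|\le2|w|$. It follows that

$$|w|\ge\Delta/2,\qquad (M-2)|w|\le\|R\|\le(M+2)|w|. \tag{25}$$

For $M>4$, the second relation confines $\log|w|$ to an interval of length $O(1/M)$. So in all cases $\Pi(\mathcal W)\le C\Delta^{-\alpha}\min(1,1/M)$. By Lemma 3.4 and (23),

$$G_x(u)\le C\min\{1,(2+u)/x\}. \tag{26}$$

*Step 4: passage to the limit.* Fix $\ell>0$. Then $x\rho_{x\ell}\to\rho/\ell$. Since $R\ne0$, the equation $\|R+w\rho/\ell\|=|w|$ has at most two solutions $w$. The last inequality in (25) and $E\|R\|^{-\alpha}<\infty$ justify dominated convergence, which gives

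$$G_x(x\ell)\to\int P\big(\|R+w\rho/\ell\|<|w|\big)\,\Pi(dw).$$

By (26), the range $u\le1$ contributes $O(x^{-\alpha-1})$ to (24). This is negligible, because $\alpha(1-H)<1$.

In the range $u>1$, substitute $u=x\ell$. This produces the factor $x^{1-\alpha-\alpha(1-d)}=x^{-\alpha(2-H)}$, with an integrand bounded by $C\ell^{-\alpha(1-d)}\min(1,\ell)$. The bound is integrable because $1<\alpha(1-d)<2$. Dominated convergence gives the stated limit, with $C_*<\infty$.

Finally, for $\ell>2\|\rho\|$ the probability in the definition of $C_*$ is at least $P(\|R\|<|w|/2)$. Hence $C_*>0$. ∎

Inverting the three theorems gives the growth of the critical values.

**Corollary 3.1.** *Let $x_\epsilon$ be a $(1-\epsilon)$-quantile of $|T|$. As $\epsilon\to0$, in the settings of Theorems 3.1, 3.2 and 3.3 respectively,*

$$x_\epsilon\sim\frac1m\Big\{\frac{\log(1/\epsilon)}{\gamma_d}\Big\}^{1+d},\qquad x_\epsilon\sim\frac{\log(1/\epsilon)}{\min\{\kappa(\alpha,\beta),\kappa(\alpha,-\beta)\}},\qquad x_\epsilon\sim\Big(\frac{C_*}{\epsilon}\Big)^{1/\{\alpha(2-H)\}}.$$

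*In particular, by (2), for each symmetric stable Lévy limit with $1<\alpha<2$ the Brownian critical values are conservative at all sufficiently small levels.*

**Remark 3.2.** These results concern the far tail, and do not order the quantiles at a fixed level such as 5%. We have not found a closed form for $\kappa(\alpha,\beta)$. For the left tail with even $m$, we have proved only an upper bound.

## 4 Examples

The first two models are Examples 4.1 and 4.2 of Bai, Taqqu and Zhang (2016), where the limit processes are identified. In both, $\{Z_i\}$ is a standardized stationary Gaussian sequence with covariance asymptotic to $cn^{2d-1}$, $0<d<1/2$.

**Example 4.1.** Let $X_i=Z_i^2$ with $d>1/4$. The limit is the Rosenblatt process, with $m=2$ and $H=2d$. For $d=0.4$, (8) gives $\gamma_d\approx0.44$, and

$$\log P(T>x)\sim-\gamma_d(2x)^{5/7}.$$

The left tail decays at least exponentially. The two arms of an equal-tailed confidence interval therefore have different orders of magnitude as the level tends to zero.

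**Example 4.2.** Let $X_i=F_\alpha^{-1}(\Phi(Z_i))$, where $F_\alpha$ is the Student distribution function with $\alpha\in(1,2)$ degrees of freedom. If $d+1/2<1/\alpha$, the limit is a symmetric stable Lévy process, and $T$ has a lighter tail than in the classical case (2). If $d+1/2>1/\alpha$, the limit is a fractional Brownian motion, and $\log P(T>x)\sim-\gamma_dx^{1/(1+d)}$. The Hurst index is continuous across this phase transition, but the exponent of $x$ jumps from $1$ to $2\alpha/(\alpha+2)$.

**Example 4.3.** Let $X_i=\sum_{j\ge0}(1+j)^{d-1}\epsilon_{i-j}$, with i.i.d. symmetric $\alpha$-stable innovations and $0<d<1-1/\alpha$. The limit is (4); see Astrauskas (1983). By Theorem 3.3,

$$E|T|^p<\infty\iff p<\alpha(2-d)-1\qquad(p>0).$$

If $\alpha\le3/2$, then $T$ has infinite variance for every $d>0$, however small. By Fatou's lemma, $E(T_n^*)^2\to\infty$. For the innovations themselves, the limiting ratio has exponential tails.

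**Example 4.4.** The following four limits all have $H=2/3$.

| Limit | Order of $x_\epsilon$ |
|---|---|
| $3/2$-stable Lévy process | $\log(1/\epsilon)$ |
| Fractional Brownian motion | $\{\log(1/\epsilon)\}^{7/6}$ |
| Rosenblatt process | $\{\log(1/\epsilon)\}^{4/3}$ |
| Linear fractional $9/5$-stable motion | $\epsilon^{-5/12}$ |

Even when $H$ is known exactly, critical values computed for fractional Brownian motion are, at small levels, too large in the first case and too small in the last two. In each case the discrepancy is by a factor that tends to infinity.
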